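# ON THE LEAST ASYMPTOTIC VARIANCE OF GLOBALLY CONVERGENT TRANSFORMED ROBBINS–MONRO PROCEDURES

Claude

*Autonomous unpublished manuscript*

The score of the error density is the best transformation for the Robbins–Monro procedure, provided that it creates no false zeros. With multimodal errors it may create them. We allow each step to be any function of the time and the latest observation, and require convergence for every continuous regression function with linear upper and lower bounds and a given slope at its zero. For a known error density with Lipschitz logarithm we find the exact infimum of the asymptotic variance. The Fisher information has to be reduced by a term of Chapman–Robbins type.

*Key words and phrases.* Robbins–Monro, transformation of observations, false zeros, multimodal errors, asymptotic efficiency.

## 0. Summary

Let the error density f and the slope α be known, and let the Fisher information I be finite. We define an explicit number J ≤ I.

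Every asymptotic variance above 1/(α²J) is attained by switching among finitely many transformations on a fixed schedule. If log f is Lipschitz, no variance below 1/(α²J) is attainable. If instead f is positive and its score tends to ±∞ at ±∞, the infimum is 1/(α²I).

When f has at most k modes, J ≥ I/k, and the order 1/k is exact. For a single transformation satisfying the usual sign condition there is no positive guarantee of efficiency, even over symmetric bimodal densities.

## 1. Introduction

Let M be an unknown function with a single zero θ and slope α > 0 there. At the level $X_n$ we observe $Y_n=M(X_n)+Z_n$, where $Z,Z_1,Z_2,\dots$ are independent with density f. By a *procedure* we mean a starting point $X_1=x_1$ and a recursion

$$X_{n+1}=X_n-g_n(Y_n),\tag{1}$$

where the $g_n$ are arbitrary nonrandom Borel functions. The aim is to have

$$X_n\to\theta\ \text{ a.s.},\qquad n^{1/2}(X_n-\theta)\to N(0,\sigma^2)\ \text{ in law},\tag{2}$$

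with σ² > 0 as small as possible.

The choice $g_n(y)=Ay/n$ is that of Robbins and Monro [11]; see Chung [4] and Sacks [12] for its asymptotic normality. Anbar [2] and Abdelhamid [1] considered $g_n=Ag/n$. To obtain convergence one imposes the sign condition

$$t\,Eg(Z+t)>0,\qquad t\ne0.\tag{3}$$

Under regularity conditions the best A then gives

$$\sigma^2=\frac{\int g^2f}{\alpha^2(\int gf')^2}.\tag{4}$$

This expression is minimized by the score ψ = −f′/f. Anbar proved that ψ satisfies (3) when f is strictly strongly unimodal.

If ψ violates (3), the transformation that is best near θ pushes the process the wrong way elsewhere. Since only limits matter in (2), one might hope to remove the difficulty at no cost, by changing the transformation occasionally or by making rare large steps. Our question is how much variance must really be paid for global convergence.

When log f is Lipschitz, the answer is that I must be replaced by

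$$J=I-\sup\left\{\frac{[E\psi(Z+t)]^2}{\int f^2(y-t)/f(y)\,dy-1}\ :\ t\,E\psi(Z+t)<0\right\}.\tag{5}$$

An empty supremum is zero. Thus a wrong sign always has a cost, but only the worst single shift t is charged. A fixed transformation has to correct all shifts at once, which can cost arbitrarily more.

The connection between efficient recursions and minimization of the Kullback–Leibler information is treated by Nevel'son and Has'minskii [10]. Fabian [5] obtained efficiency without knowledge of f. In recursive parameter estimation, Fabian [6] avoided false local minima by using an auxiliary consistent estimate. Theorem 1 below shows that some device outside (1) can be necessary for efficiency.

The closest constrained optimum known to us is that of Feng, Kao, Xu and Samworth [7]. They minimize (4) over monotone g, and find full efficiency exactly when f is log-concave. Here the optimization is over all sequences of transformations, and Theorem 5 shows that the gain over their class is unbounded.

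The quotient in (5) has the form used by Hammersley [8] and by Chapman and Robbins [3]. Our convergence proof is a pathwise form of the differential equation method (Ljung [9]), combined with the idea of a synchronizing word from automata theory.

## 2. Preliminaries and assumptions

Let $\mathscr M_\alpha$ consist of the continuous functions M for which there are θ and $0<K\le K_1$ with

$$K\le M(x)/(x-\theta)\le K_1\quad(x\ne\theta),\qquad M'(\theta)=\alpha.$$

These are the conditions of [2], with continuity added. Monotonicity is not assumed.

Call σ² > 0 *attainable* if one procedure satisfies (2) for every $M\in\mathscr M_\alpha$. Let V(f) be the infimum of the attainable values. The procedure may depend on f and α. By rescaling $X_n$, we take α = 1 in all proofs.

The first of the following assumptions holds throughout.

ASSUMPTION (F1). *f is absolutely continuous and $I=\int f'^2/f<\infty$.*

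ASSUMPTION (F2). *f > 0 and log f is Lipschitz, with constant Λ.*

ASSUMPTION (F3). *f > 0 and ψ(y) → ±∞ as y → ±∞.*

Write ⟨·,·⟩ and ‖·‖ for the inner product and norm of L²(f), and put

$$f_t(y)=f(y-t),\qquad r_t=f_t/f-1,\qquad \chi(t)=\|r_t\|,\qquad m(t)=\langle\psi,r_t\rangle=E\psi(Z+t).$$

We set χ(t) = ∞ if $f_t$ gives mass to {f = 0}. Shifts with χ(t) = ∞ are omitted from (5). Minimizing a quadratic in λ gives

$$J=\inf\{\|\psi+\lambda r_t\|^2:\ \chi(t)<\infty,\ \lambda t\ge0\}.\tag{6}$$

Taking inner products with F − ½, where F is the distribution function of Z, shows that $J\ge12(\int f^2)^2>0$.

Under (F2) we have $e^{-\Lambda|t|}\le f_t/f\le e^{\Lambda|t|}$. Also $\partial r_t/\partial t=\psi(\cdot-t)f_t/f$ tends to ψ in L²(f) as t → 0. Hence

$$\|r_x-r_{x'}-(x-x')\psi\|=o(|x-x'|),\qquad x,x'\to0.\tag{7}$$

Time is divided into the *blocks* $B_l=\{n:2^l\le n<2^{l+1}\}$.

We use Chung's lemma [4]: if $0\le z_{n+1}\le(1-c/n)z_n+C/n^2$ for large n, with c > 1, then $\limsup nz_n\le C/(c-1)$.

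## 3. A lower bound

In this section we assume (F2), and consider a procedure that satisfies (2) for one linear M. We may take M(x) = x.

No moments of $g_n(Z)$ are assumed, so we begin by truncating. Let $c_n$ be a median of $g_n(Z)$, and let $\tilde h_n$ be $n^{1/2}(g_n-c_n)$ clipped to [−1, 1]. Put $h_n=\tilde h_n-E\tilde h_n(Z)$ and $s_n=\|h_n\|$. Then

$$g_n=\beta_n+n^{-1/2}h_n+e_n,\tag{8}$$

where $\beta_n$ is a constant and $e_n=0$ wherever $|\tilde h_n|<1$. A median is within one standard deviation of the mean, so

$$\pi_n:=P(e_n(Z)\ne0)\le\|\tilde h_n\|^2\le2s_n^2.$$

**LEMMA 1.** *As N → ∞, uniformly in N < N′ ≤ 2N,*

$$\sum_{N\le n<N'}\|h_n-\sigma^2n^{-1/2}\psi\|^2\le(\sigma^4I-\sigma^2)\sum_{N\le n<N'}n^{-1}+o(1).\tag{9}$$

PROOF. Let $X_n'$ be an independent copy of the process. Then $U_n=n^{1/2}(X_n-X_n')$ tends in law to $U\sim N(0,2\sigma^2)$. Let τ be the first n ≥ N with $\max(|X_n|,|X_n'|)>\delta_N$. By (2) we can choose $\delta_N\to0$ so that P(τ < ∞) → 0.

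Fix a smooth even function $\varphi_0$ that is nondecreasing on [0, ∞), equal to u² on [−1, 1], and constant outside [−2, 2]. Put

$$\varphi(u)=A^2\varphi_0(u/A),\qquad \Gamma(u,z)=\tfrac12\varphi(u+z)+\tfrac12\varphi(u-z)-\varphi(u).$$

We have $|\Gamma|\le C\min(z^2,A^2)$, with C independent of A. If |u| ≤ A/4, then Γ = z² for |z| ≤ 3A/4, and Γ ≥ 3A²/16 for larger |z|. Thus, given 0 < ε < ½, for all large A and then all large N,

$$E[\Gamma(U_n,z);\tau>n]\ge(1-\varepsilon)\min(z^2,4)\qquad(n\ge N,\ z\in\mathbb R).\tag{10}$$

Fix such an A, and put $\gamma=EU\varphi'(U)$. The error terms below are uniform in n ≥ N.

Condition on the past, with τ > n, $X_n=x$, $X_n'=x'$ and $U_n=u$. Define

$$\Delta=n^{1/2}[g_n(Y_n)-g_n(Y_n')],\qquad D=\tilde h_n(Y_n)-\tilde h_n(Y_n'),$$

$$R=\varphi(u-\Delta)-\varphi(u)+\varphi'(u)D.$$

By (7), the conditional mean of D is $un^{-1/2}[\langle h_n,\psi\rangle+o(1)s_n]$.

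Next, $|R|\le C_A[\tilde h_n^2(Y_n)+\tilde h_n^2(Y_n')]$. If neither value is clipped, this is Taylor's formula. Otherwise it holds because R is bounded.

The conditional density of $(Y_n,Y_n')$ is $(1+o(1))f\otimes f$. Replacing it by f ⊗ f therefore changes the mean of R by $o(1)s_n^2$. Under f ⊗ f, both Δ and D are symmetric, so R has the same mean as Γ(u, Δ). Moreover min(Δ², 4) ≥ D², and D² has mean $2s_n^2$. Averaging over the past and using (10), we get

$$E[R;\tau>n]\ge(2-2\varepsilon-o(1))s_n^2.$$

Finally, $U_{n+1}=(1+1/n)^{1/2}(U_n-\Delta)$, and so

$$\varphi(U_{n+1})-\varphi(U_n-\Delta)=U_{n+1}\varphi'(U_{n+1})/(2n)+O(n^{-2}).$$

Since uφ′(u) is bounded and continuous, these estimates give

$$E[\varphi(U_{n+1})-\varphi(U_n);\tau>n]\ge(2-2\varepsilon)s_n^2-\frac{\gamma\langle h_n,\psi\rangle}{n^{1/2}}+\frac{\gamma}{2n}-o(1)\Big(s_n^2+\frac1n\Big).$$

Summed over N ≤ n < N′, the left side is $E\varphi(U_{N'\wedge\tau})-E\varphi(U_N)=o(1)$. Because $|\langle h_n,\psi\rangle|\le I^{1/2}s_n$, it follows first that $\sum s_n^2=O(1)$ over this range. Now let A → ∞, so that γ → 4σ², and then let ε → 0. We obtain

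$$\sum\{s_n^2-2\sigma^2n^{-1/2}\langle h_n,\psi\rangle+\sigma^2/n\}\le o(1).$$

Completing the square gives (9). ∎

Lemma 1 implies

$$\rho^2:=I-\sigma^{-2}\ge0,\qquad s_n\to0,\qquad \sum_{B_l}s_n^2=O(1).$$

Put $d_n(t)=n^{-1/2}\langle h_n,r_t\rangle$. The next lemma shows that $d_n$ determines the motion away from θ as well. In particular, the rare large steps $e_n$ are of no help.

**LEMMA 2.** *Let $T_n$ be uniformly bounded functions of $Z_1,\dots,Z_{n-1}$. Then almost surely*

$$\max_{N\in B_l}\Big|\sum_{n=2^l}^{N}[g_n(T_n+Z_n)-d_n(T_n)]\Big|\to0.$$

PROOF. The series $\sum[n^{-1/2}h_n(T_n+Z_n)-d_n(T_n)]$ is a martingale. It converges almost surely because $\sum s_n^2/n<\infty$. It remains to treat $\beta_n$ and $e_n$ in (8).

First let $T_n^0$ be the process $X_n$ for M(x) = x, clipped to [−1, 1], and put $e_n^0=e_n(T_n^0+Z_n)$. Since $X_n\to0$, the partial sums of $g_n(T_n^0+Z_n)$ within blocks tend to zero. Also

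$$\sum_{B_l}|d_n(T_n^0)|\le C\max_{B_l}\chi(T_n^0)\to0.$$

Hence the partial sums of $\beta_n+e_n^0$ within blocks tend to zero almost surely.

Put $\lambda=e^\Lambda$. For large l we have $\prod_{B_l}(1-\lambda\pi_n)\ge c>0$, so all the $e_n^0$ in $B_l$ vanish with probability at least c. The partial sums of the constants $\beta_n$ within blocks must therefore tend to zero. Consequently $\sum_{B_l}e_n^0\to0$ almost surely.

Let $\zeta_n\ge0$ be independent variables with $P(\zeta_n>z)=\lambda^{-1}P(e_n(Z)>z)$ for z ≥ 0. As a measure, the conditional law of $e_n^0$ given the past is at least $1-\lambda\pi_n$ times the law of $\zeta_n$. So, given the past before $B_l$, the event $\sum_{B_l}e_n^0>\varepsilon$ has probability at least $cP(\sum_{B_l}\zeta_n>\varepsilon)$. The conditional Borel–Cantelli lemma yields

$$\sum_lP\Big(\sum_{B_l}\zeta_n>\varepsilon\Big)<\infty\qquad\text{for every }\varepsilon>0.\tag{11}$$

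For general $T_n$ there is a constant λ′ such that

$$P(e_n(T_n+Z_n)>z\mid\text{past})\le\lambda'P(\zeta_n>z),\qquad z\ge0.$$

Fix an integer j ≥ 2λ′, and recall that $1-(1-p)^j\ge jp/2$ when jp ≤ 1. For large n, therefore, $e_n^+(T_n+Z_n)$ is conditionally stochastically smaller than a sum of j independent copies of $\zeta_n$. It follows that

$$P\Big(\sum_{B_l}e_n^+(T_n+Z_n)>j\varepsilon\Big)\le jP\Big(\sum_{B_l}\zeta_n>\varepsilon\Big).$$

By (11) these block sums tend to zero almost surely. The negative parts are treated in the same way. ∎

**THEOREM 1.** *Assume (F2). Suppose that a procedure satisfies (2) for one linear $M\in\mathscr M_\alpha$, with $0<\sigma^2<1/(\alpha^2J)$. Then for every ε > 0 there is an infinitely differentiable $M\in\mathscr M_\alpha$ for which*

$$P(|X_n-\theta|\ge1\text{ for all }n)\ge1-\varepsilon.$$

PROOF. By (9) and the Cauchy–Schwarz inequality, for each t,

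$$\Big|\sum_{B_l}d_n(t)-\sigma^2m(t)\log2\Big|\le\sigma^2\rho\,\chi(t)\log2+o(1).\tag{12}$$

Since J < I − ρ², some t has tm(t) < 0 and |m(t)| > ρχ(t). By reflection we may suppose t > 0. By (7), $m(t')/\chi(t')\to I^{1/2}>\rho$ as t′ ↓ 0. Fix t′ > 0 with m(t′) > ρχ(t′). Then (12) gives η > 0 such that, for large l,

$$\sum_{B_l}d_n(t)<-\eta,\qquad\sum_{B_l}d_n(t')>\eta.$$

Let $M_0$ be a smooth positive function equal to t on (−∞, 0] and to t′ on [1, ∞). Run the procedure with $M_0$, and apply Lemma 2 with $T_n=M_0(X_n)$. There is a constant C such that, almost surely, the following hold in all late blocks:

- The process stays within C of its position at the start of the block.
- If the block starts below −C, the net displacement is positive.
- If the block starts above 1 + C, the net displacement is negative.

Hence the process is almost surely bounded. Choose b with $P(\sup|X_n|\le b)\ge1-\varepsilon$. There is a smooth $M\in\mathscr M_1$ that agrees with $M_0$ on [−b, b] and has its zero as far to the left of −b as we wish. On the event just described, the processes for M and $M_0$ coincide. ∎

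## 4. The optimization problem

We now return to (F1) alone. For bounded u, write $m_u(t)=Eu(Z+t)$. Since f′ is integrable, $m_u$ is continuously differentiable and $m_u'(0)=\langle u,\psi\rangle$.

**LEMMA 3.** *If σ² > 1/J, there are bounded Borel functions $u_1,\dots,u_q$ such that, with $m_j=m_{u_j}$,*

(i) *$m_j(0)=0$, $a_j:=m_j'(0)>\frac12$, and $\|u_j\|^2=\sigma^2(2a_j-1)$;*

(ii) *$m_j$ has a positive limit at +∞ and a negative limit at −∞;*

(iii) *for each t ≠ 0, some j has $t\,m_j(t)>0$.*

PROOF. Put $\rho=(I-\sigma^{-2})^{1/2}$, so that ρ² > I − J. Let $\mathscr O$ be the set of bounded u with Eu(Z) = 0 and $\|u-\sigma^2\psi\|<\sigma^2\rho$.

Fix t ≠ 0. We claim that $t\,m_u(t)>0$ for some $u\in\mathscr O$. If χ(t) < ∞, then

$$\sup_{u\in\mathscr O}\operatorname{sign}(t)\,m_u(t)=\sigma^2[\operatorname{sign}(t)\,m(t)+\rho\chi(t)]>0.$$

If χ(t) = ∞, there are bounded w of mean zero with ‖w‖ arbitrarily small and $t\,m_w(t)$ arbitrarily large. Adding such a w to any member of $\mathscr O$ proves the claim.

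Replace u(y) by sign(y) outside a large interval, and subtract the mean. The strict inequalities persist, and (ii) now holds. Next multiply u by a constant greater than one, so that $\|u-\sigma^2\psi\|=\sigma^2\rho$. Expanding this equation gives (i).

For any one function u so obtained, the set $\{t\ne0:t\,m_u(t)\le0\}$ is compact, by (i) and (ii). Each of its points has a neighborhood on which another such function has the correct sign. A finite subcover gives (iii). ∎

Write down all finite words in the letters 1, …, q, one after another. For $n\in B_l$, let i(n) be the letter in position l = 0, 1, … of the resulting sequence. Every word occurs in this sequence infinitely often.

**THEOREM 2.** *Under (F1), every $\sigma^2>1/(\alpha^2J)$ is attainable. For α = 1 it is attained by $g_n=u_{i(n)}/n$. Consequently, under (F2),*

$$V(f)=\frac1{\alpha^2J}.$$

PROOF. Take θ = 0 and put $b_j=m_j\circ M$. Then

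$$X_{n+1}=X_n-n^{-1}b_{i(n)}(X_n)-n^{-1}\xi_n,$$

where the $\xi_n$ are bounded martingale differences.

*Convergence.* The series $\sum\xi_n/n$ converges almost surely. Fix a path on which it does. Let $\varepsilon_N\to0$ bound all steps, and all sums of consecutive terms of this series, from time N on.

Suppose that $b_{i(n)}\ge\eta\ge0$ on [c, d] for N ≤ n < N′, and that $\max(c+2\varepsilon_N,X_N+\varepsilon_N)\le d$. Then

$$X_{N'}\le\max\{c+2\varepsilon_N,\ X_N+\varepsilon_N-\eta\log(N'/N)\}.\tag{13}$$

Indeed, by induction on N′ the path does not exceed d between times N and N′ − 1. If it never falls below c, summing the recursion gives the second bound. Otherwise, summing from its last visit below c gives the first.

By (ii), (13) applies with a large c, with d = ∞ and with some η > 0. Thus eventually $X_n\le R:=c+1$.

Let δ > 0 be so small that all the $b_j$ are positive on (0, 2δ]. By (iii) and uniform continuity, there are η > 0 and 0 < h < η/2 with the following property. For each x ∈ [δ, R], some letter j(x) satisfies $b_{j(x)}\ge\eta$ on [x − 2h, x + h]. By (13), a late block that uses j(x) and starts at or below x ends at or below x − h.

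Hence the finite word j(R), j(R − h), j(R − 2h), … carries the process from anywhere below R to δ or below. This word occurs at arbitrarily late times. Afterwards (13), with [c, d] = [δ, 2δ] and η = 0, keeps the process below 2δ. So $\limsup X_n\le0$, and symmetrically $\liminf X_n\ge0$.

*Normality.* Put $a(n)=a_{i(n)}$ and $a=\min a_j>\frac12$. For a large N define

$$W_N=0,\qquad W_{n+1}=(1-a(n)/n)W_n-u_{i(n)}(Z_n)/n.$$

By (i), the numbers $w_n=nEW_n^2$ satisfy

$$w_{n+1}-\sigma^2=\Big(1-\frac{2a(n)-1}{n}+O(n^{-2})\Big)(w_n-\sigma^2)+O(n^{-2}).$$

Hence $w_n\to\sigma^2$. The variable $n^{1/2}W_n$ is a sum of independent centered terms. The jth is $O(j^{-1/2}(j/n)^{a-1/2})$, which tends to zero uniformly in j ≤ n. By Lindeberg's theorem, $n^{1/2}W_n\to N(0,\sigma^2)$.

Given a small ω > 0, choose δ so that, for |x| ≤ δ and all j,

$$|b_j(x)-a_jx|\le\omega|x|,\qquad E[u_j(Z+M(x))-u_j(Z)]^2\le\omega.$$

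The second inequality is possible by continuity of translation. Let $G_n$ be the event that $|X_j|\le\delta$ for N ≤ j ≤ n, and put $z_n=E[(X_n-W_n)^2;G_n]$. Subtracting the two recursions and squaring gives, for large n,

$$z_{n+1}\le(1-(2a-4\omega)/n)z_n+C\omega/n^2,$$

with C independent of ω and N. By Chung's lemma, $\limsup nz_n=O(\omega)$. Since $P(\bigcap_nG_n)\to1$ as N → ∞, and ω is arbitrary, (2) follows.

The last assertion now follows from Theorem 1. ∎

REMARK. The schedule is an existence proof, and the wait for a suitable word may be very long. We do not assert that the infimum is attained. The function M constructed in Theorem 1 need not be monotone, and we do not determine the infimum over the monotone members of $\mathscr M_\alpha$.

Some condition on the tails is needed in Theorem 1. With light tails, extreme observations can be used to leave a false zero at no asymptotic cost.

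**THEOREM 3.** *Under (F1) and (F3), $V(f)=1/(\alpha^2I)$.*

PROOF. For M(x) = x − θ, the variable $X_n$ is a function of the independent observations $X_j-Y_j=\theta-Z_j$, j < n. In this location model, an estimator whose normalized error tends to N(0, σ²) for every θ has σ² ≥ 1/I ([13], Theorem 8.9).

Conversely, let σ² > 1/I and take θ = 0. The proof of Lemma 3 gives a bounded u satisfying (i) and (ii). We use $g_n=u/n$ except during certain *sweeps*.

Put $\bar F=1-F$. By (F3), $\bar F(y-s)/\bar F(y)\to\infty$ as y → ∞, for each s > 0. So there are numbers $y_j$ and integers $L_j$ with

$$L_j\bar F(y_j-1/j)\le2^{-j},\qquad L_j\bar F(y_j-2/j)\ge j.$$

A *round* consists of $L_j$ steps with $g_n(y)=j^{-2}1\{y>y_j\}$. Sweep j consists of j³ such rounds, followed by j³ analogous rounds that use the left tail and move to the right. It starts at a time $N_j\ge4N_{j-1}$ which is at least $2^j$ times its length.

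By the Borel–Cantelli lemma, almost surely the following hold in the first half of every late sweep:

- No move is made from a point where M ≤ 1/j.
- Every round that starts where M ≥ 2/j contains a move.

The mirror statements hold in the second half. Since $|M(x)|\le K_1|x|$, late sweeps never increase $|X_n|$ or change its sign.

Applying (13) between sweeps shows that $X_{N_j}$ is bounded. A move in each of j³ rounds would cover a distance j, so every late sweep ends with $|X_n|\le2/(Kj)$. Applying (13) near zero now gives $X_n\to0$.

Add to the event $G_n$ of the preceding proof the requirement that no sweep step between times N and n increases |X|. Put $v_n=E[X_n^2;G_n]$. During sweeps $v_{n+1}\le v_n$. At other times $v_{n+1}\le(1-c/n)v_n+C/n^2$ with c > 1, provided δ is small. The sum of 1/n over all sweep times is finite, so $v_n=O(1/n)$. Therefore

$$P(|M(X_{N_j})|>1/j,\ G_{N_j})=O(j^2/N_j),$$

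which is summable. Letting N → ∞, we see that almost surely only finitely many sweeps contain a move.

The normality proof of Theorem 2 now applies, with $W_n$ held fixed during sweeps and with $G_n$ excluding sweep moves after time N. Sweep j multiplies $w_n$ and $nz_n$ by at most $1+2^{-j}$, which does not affect the conclusion. ∎

EXAMPLES. (i) *Mixtures.* Finite mixtures of logistic, double exponential, Huber and Student densities satisfy (F2), so V = 1/(α²J). Finite normal mixtures satisfy (F3), so V = 1/(α²I).

(ii) *A strict loss.* Let $f(y)=\frac p2e^{-|y|}+\frac{1-p}2e^{-|y-\mu|}$, with ½ < p < 1. As μ → ∞, bounded convergence gives m(3μ/4) → 1 − 2p < 0. For large μ, therefore, V > 1/(α²I).

## 5. A minimax result

We finally ask how large the loss can be.

DEFINITION. The density f has *at most k modes* if there are points

$$-\infty=q_0<p_1\le q_1\le\dots\le p_k<q_k=\infty$$

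such that f is nondecreasing on each $(q_{i-1},p_i]$ and nonincreasing on each $[p_i,q_i)$.

Let $\mathscr E_k$ be the infimum of the efficiency $1/(\alpha^2IV(f))$ over all such f that satisfy (F1).

**THEOREM 4.** *If f satisfies (F1) and has at most k modes, then J ≥ I/k. Moreover,*

$$\frac1k\le\mathscr E_k\le\frac{\pi+o(1)}k,$$

*where o(1) refers to k → ∞.*

PROOF. *The lower bound.* By (6), reflection and Theorem 2, it suffices to prove that

$$\int fs^2\le k\int f(s-\lambda r)^2,\qquad s=f'/f,\quad r=r_t,$$

for t > 0, λ ≥ 0 and χ(t) < ∞. We prove this with f + ε in place of f, keeping the same notation. Monotone convergence then removes ε.

Write $(s-\lambda r)^2=Q_++Q_-$, where

$$Q_\pm=(s^\pm)^2\mp2\lambda sr^\pm+\lambda^2(r^\pm)^2\ge(s^\pm-\lambda r^\pm)^2\ge0.$$

Put L = 1 + r and $s_t=s(\cdot-t)$. Let $\Phi_\pm$ equal f·(L log L − L + 1) where ±r > 0, and zero elsewhere. These functions are nonnegative and locally absolutely continuous, and they vanish at −∞. Differentiation gives

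$$\Phi_\pm'=\pm\{f_ts_t(\log L)^\pm-fsr^\pm\}.$$

Since L(log L)² ≤ (L − 1)², we have

$$\pm2\lambda f_ts_t(\log L)^\pm\le f_t(s_t^\pm)^2+\lambda^2f(r^\pm)^2.$$

Combining the last two displays,

$$fQ_\pm\ge f(s^\pm)^2-f_t(s_t^\pm)^2+2\lambda\Phi_\pm'.$$

Integration bounds the information contained in any interval of length t:

$$\int_{y-t}^{y}f(s^\pm)^2\le\int_{-\infty}^{y}fQ_\pm\qquad\text{for all }y.\tag{14}$$

Now $(s^+)^2\le Q_+$ unless both s > 0 and r > 0. At such a point y the density is increasing, although f(y − t) > f(y). So y lies in one of the k − 1 intervals $[q_i,q_i+t]$, 1 ≤ i < k. Applying (14) to each of them gives

$$\int f(s^+)^2\le k\int fQ_+.$$

Similarly, $(s^-)^2\le Q_-$ outside the k intervals $[p_i,p_i+t]$. Since $s^-=0$ to the left of $p_1$, (14) gives

$$\int_{-\infty}^{p_1+t}f(s^-)^2\le\int_{-\infty}^{p_1+t}fQ_-.$$

Applying (14) to the other k − 1 intervals gives

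$$\int_{p_1+t}^\infty f(s^-)^2\le\int_{p_1+t}^\infty fQ_-+(k-1)\int fQ_-.$$

The sum of the last three inequalities is the required bound.

*The upper bound.* Let b be a nonzero Lipschitz function of compact support. For large H and small η > 0, take f proportional to $w_H+\eta b$, where

$$w_H(y)=\exp\{-(|y|/H-1)^+\}.$$

This density satisfies (F2). Let κ be a finite signed measure of compact support and total mass zero. Then

$$\lim_{\eta\to0}\lim_{H\to\infty}\frac{\|\psi+\int r_t\,\kappa(dt)\|^2}{I}=\frac{\int(b*\kappa-b')^2}{\int b'^2}.\tag{15}$$

To see this, note that the numerator on the left is $\int(f*\kappa-f')^2/f$, and that the normalizing constant cancels in the ratio. Both $w_H'$ and $w_H*\kappa$ are $O(w_H/H)$. For large H they vanish on the supports of b and b ∗ κ, so they contribute O(1/H) to the integrals. On those supports the denominator is 1 + ηb. This proves (15).

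Put ν = 1/(2k − 1). Let b(y) = sin(νy) sin y on [0, π/ν], and zero elsewhere. It has k positive and k − 1 negative arches, and |b| is log-concave on each. Hence f has k modes.

Take $\tau=(4\pi\nu)^{1/2}$, t = 2π − τ and $\kappa=(\delta_t-\delta_0)/\tau$. On [t, π/ν], Taylor's formula gives

$$b*\kappa-b'=-\tfrac12\tau(\sin\nu y+\cos\nu y)\sin y+O(\nu).$$

On the two remaining intervals of its support, each of length t, this function is O(τ). Thus $\int(b*\kappa-b')^2\to\pi^2/2$ as k → ∞, while $\int b'^2\sim\pi/(4\nu)$. The right side of (15) is therefore asymptotic to π/k. Now apply (6) and Theorem 2. ∎

In particular, there is no loss for any unimodal density, and for bimodal densities the least variance is at most twice the information bound. The second guarantee is not available with a single transformation satisfying (3).

**THEOREM 5.** *For every ε > 0 there is a symmetric density with two modes, satisfying (F2), such that*

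$$\langle g,\psi\rangle^2\le\varepsilon I\|g\|^2$$

*for every g ∈ L²(f) with $t\,Eg(Z+t)\ge0$ for all t. For this density the variance (4) is at least $1/(\varepsilon\alpha^2I)$ under (3), whereas $V(f)\le2/(\alpha^2I)$.*

PROOF. Let b be even, vanish outside [−2, 2], and interpolate linearly the values b(0) = −2, b(1) = 1 and b(2) = 0. The densities used in (15) are then symmetric and have two modes. Since $\int b=\int yb(y)\,dy=0$, we have b = β″ for some β of compact support.

Given δ > 0, choose a smooth even probability density φ of compact support such that b′ ∗ φ is within δ of b′ in L²(dy). There is a constant C with |φ′(t)| ≤ C|t|. Let v ≥ 0 be smooth, even, compactly supported and equal to one near zero. Put

$$\kappa(t)=\varphi'(t)+Ct\,v(t/R).$$

This function is odd, and tκ(t) ≥ 0 for all t when R is large. Furthermore,

$$b*\kappa-b'=(b'*\varphi-b')+C\,\beta*[t\,v(t/R)]''.$$

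The last term is O(1/R) on a set of length O(R), and vanishes elsewhere. Its norm in L²(dy) therefore tends to zero as R → ∞. By (15), we can choose δ, R, η and H, in this order, so that

$$\Big\|\psi+\int r_t\,\kappa(t)\,dt\Big\|^2\le\varepsilon I.$$

Let g be as in the statement. By (7), the sign condition implies Eg(Z) = 0 and ⟨g, ψ⟩ ≥ 0. It also gives $\kappa(t)\langle g,r_t\rangle\ge0$ for every t. Hence

$$0\le\langle g,\psi\rangle\le\Big\langle g,\ \psi+\int r_t\,\kappa(t)\,dt\Big\rangle\le(\varepsilon I)^{1/2}\|g\|.$$

The bound on V(f) follows from Theorems 2 and 4. ∎
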